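# A SHORT PROOF OF THE BASE-THREE BOUND FOR ROOT FINDING WITH INCREASING CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ehrlichman and Henderson gave an algorithm that finds a near-zero value of an increasing convex function, given a sign change and a bound on the slope. They bounded its number of exact evaluations by a logarithm to base 3. We give a short, self-contained proof for the same algorithm, which traces the base to the inequality $1/t+4/(1-t)\ge 9$. We also treat evaluations that return intervals containing the true value and no wider than the tolerance. Provided these intervals are trimmed to the current chord, we obtain base 3 in place of their 2.73.

## 1 INTRODUCTION

Fix $m,c,\delta>0$. Let $h:[0,m]\to\mathbb R$ be continuous, nondecreasing and convex, with $h(0)<0<h(m)$ and with left derivative $h'_-(m)\le c$. A *$\delta$-root* is a point $x$ with $|h(x)|<\delta$. We wish to locate one from few evaluations of $h$.

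Ehrlichman and Henderson (2007a), henceforth EH, came to this problem through American option pricing. Their main result, Theorem 2 of that paper, shows that convexity allows one to replace the base-2 logarithm of bisection by a base-3 logarithm. Their proof introduces envelopes of the functions consistent with the data, and defines a potential from the area of a triangle. It bounds the new potential for each sign of the next value, substitutes the point that balances the two bounds, and reads the maximum of the resulting rational function from a plot. The estimate linking the potential to the stopping rule is deferred to a working paper (Ehrlichman and Henderson 2007b). We have not seen that paper, so our comparison is with the published text.

Minimax search for a zero of a convex function goes back to Gross and Johnson (1959). Wang, Chen, and Xia (2026) find minimax rates for the error in the location of the root when slopes are also observed. Aravkin et al. (2016) use the same error measure as we do, and analyze secant and Newton methods whose evaluations have bounded relative error. The step in which we bound a product by way of a sum has a counterpart in the analysis of Newton's method by Radzik (1992); see also Lemma 3.1 of Dadush et al. (2020).

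The algorithm, the potential and the two one-step bounds are due to EH, and we derive what we need of them from scratch. Our contribution is the observation that the old potential *equals* a weighted sum of the two bounds, with weights totaling at least 9. This holds wherever one samples, so there is no rational function to compute or maximize. Writing the potential as a height times a depth also removes the triangles and the construction of envelopes, and makes the stopping estimate a single line.

Section 2 works through one step numerically, and Section 3 sets up the notation. Section 4 proves the main theorem. Section 5, which the main theorem does not need, treats interval evaluations. Section 6 concludes.

## 2 AN EXAMPLE

Take $m=c=4$, $h(0)=-1$ and $h(4)=3$. The graph of $h$ lies above the line $4x-13$ and below the chord $x-1$, which crosses the axis at $1$. Over $[1,4]$, the lower line climbs from depth $9$ to height $3$. The product $27$ is the potential, and the algorithm samples at $x=3$.

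If $h(3)<0$, only $[3,4]$ remains of interest. There the lower line climbs from depth $1$ to height $3$, and the product is $3$.

If $h(3)=y>0$, only $[1,3]$ remains of interest. There the line through $(3,y)$ and $(4,3)$ is a new lower bound. It climbs from depth $6-3y$ to height $y$, and $y(6-3y)\le 3$.

Either way the product is divided by at least $9$. We shall see that this happens at every step.

## 3 UPPER AND LOWER LINES

With exact evaluations, the algorithm maintains points $a<b$ with $h(a)<0<h(b)$, and a number $z\ge h'_-(b)$. Initially $(a,b,z)=(0,m,c)$. After observing $y=h(x)$ at a point $x\in(a,b)$, it proceeds as follows.

1. If $y=0$, it halts.
2. If $y<0$, it replaces $a$ by $x$.
3. If $y>0$, it replaces $z$ by $(h(b)-y)/(b-x)$, which is at least $h'_-(x)$ by convexity, and then replaces $b$ by $x$.

On $[a,b]$, the graph of $h$ lies below its chord and above the line $\ell$ of slope $z$ through $(b,h(b))$. Let $p$ be the zero of the chord. Define the *height* and the *depth* by
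$$H=h(b)>0,\qquad D=-\ell(p)=z(b-p)-H\ge 0 .$$
For $t\in[0,1]$, write $x=tp+(1-t)b$ and $U=(1-t)H$. Evaluating the two lines at $x$ gives
$$U-tD\;\le\; h(x)\;\le\; U. \tag{1}$$

The algorithm halts as soon as the data confine $h(x)$, for some $x$, to a closed subinterval of $(-\delta,\delta)$, and it returns that $x$. This is the stopping condition of EH. We shall only need the information in (1) to trigger it.

## 4 EXACT FUNCTION EVALUATIONS

The *potential* is $q=HD$. In terms of the chord slope $\Delta=H/(b-p)$, we have $z/\Delta=1+D/H$ and $q=H^2(z/\Delta-1)$, which is the form used by EH. Their sampling rule, equation (5) of their paper, chooses the point $x$ with
$$t=\frac{1}{2\sqrt{1+D/H}-1}. \tag{2}$$

**Proposition 1.** *If $q<8\delta^2$, the algorithm halts.*

*Proof.* Take $t=2H/(2H+D)$, so that $tD=2U$. By (1) and the arithmetic–geometric mean inequality,
$$|h(x)|\le U=\frac{HD}{2H+D}\le\sqrt{q/8}<\delta. \qquad\blacksquare$$

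Hence, while the algorithm is running, $D>0$ and (2) gives $0<t<1$. Primes will denote quantities after an evaluation.

**Proposition 2.** *If the value $y=h(x)$ observed at the point (2) is nonzero, then $q'\le q/9$.*

*Proof.* Put
$$q^-=H(tD-U),\qquad q^+=\frac{U^2}{4t}.$$

If $y<0$, then $H$ and $\ell$ are unchanged and $p'>x$. Thus $D'\le-\ell(x)=tD-U$, and $q'\le q^-$.

If $y>0$, then $H'=y\le U$. The new chord lies on or below the old one, so $p'\ge p$. The new lower line $\ell'$ passes through $(x,y)$ and $(b,H)$, so
$$y=t\,\ell'(p)+(1-t)H\le U-tD'.$$
Therefore $tq'\le y(U-y)\le U^2/4$, that is, $q'\le q^+$.

Since $U=(1-t)H$, splitting $tD$ as $(tD-U)+U$ gives the identity
$$q=\frac{q^-}{t}+\frac{4q^+}{1-t}. \tag{3}$$
Its weights satisfy
$$\frac1t+\frac4{1-t}=9+\frac{(1-3t)^2}{t(1-t)}\ge 9. \tag{4}$$
Finally, rule (2) makes $q^-=q^+$, because it says that
$$1+\frac{q^-}{H^2}=t\Big(1+\frac DH\Big)\quad\text{equals}\quad \frac{(1+t)^2}{4t}=1+\frac{q^+}{H^2}.$$
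By (3) and (4), the common value is at most $q/9$. $\blacksquare$

The main theorem follows at once. We write $q_0$ for the initial potential, which EH call $q_2$.

**Theorem 3.** *Let $h$ be as in Section 1, with $h(0)$ and $h(m)$ known. Unless it halts on these two values, the algorithm returns a $\delta$-root after at most*
$$\left\lceil\log_3\frac{\sqrt{q_0}}{2\delta}\right\rceil\le\left\lceil\log_3\frac{cm}{4\delta}\right\rceil$$
*further exact evaluations.*

*Proof.* Let $N$ be the left-hand side. If the algorithm makes $N$ evaluations and none is zero, Proposition 2 gives $q\le q_0/9^N\le4\delta^2$, and it halts by Proposition 1. For the comparison of the two bounds, the initial height and depth satisfy $2\sqrt{q_0}\le H+D=c(m-p)<cm$. $\blacksquare$

EH print the comparison as a strict inequality, with the larger quantity $\lceil\log_3(cm/2\delta)\rceil$ on the right. Strictness can be lost in rounding, so their inequality must be read as a weak one. For $h(x)=x/2-1$, $m=18$ and $c=\delta=1$, we have $q_0=64$, and both of their ceilings equal $2$.

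Identity (3) and the two one-step bounds hold for every $t\in(0,1)$, so they also yield a rule with no square root. Sample eight ninths of the way from $p$ to the zero of $\ell$. Then $q^-=q/9$, and (3) and (4) force $q^+\le q/9$. Theorem 3 therefore holds for this rule too.

## 5 INEXACT FUNCTION EVALUATIONS

Now suppose that an evaluation at $x$ returns an interval of width at most $\delta$. We first assume that every such interval contains $h(x)$, and then allow a small probability of failure.

### 5.1 The Corresponding Bound

At each sampled point we record one number $y$, the upper end of the interval. Chords are drawn through the recorded values, so they still bound $h$ from above. At an interior point, we *trim* $y$ down to the height $U$ of the current chord if it exceeds $U$. EH do not say whether they trim, and our result is for the version that does. In every case,
$$y-\delta\le h(x)\le y .$$

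If $0<y<\delta$, or if $x=0$ and $y>0$, then $x$ is a $\delta$-root and the algorithm halts. So we may assume that the value recorded at $a$ is at most $0$, and that the value $H$ recorded at $b$ is at least $\delta$. Define $p$, $D=z(b-p)-H$, $U$ and $q=HD$ as before, and sample by (2). This is rule (8) of EH.

A value $y\le0$ replaces $a$ by $x$. A value $y\ge\delta$ replaces $z$ by $(H+\delta-y)/(b-x)\ge h'_-(x)$, and then $b$ by $x$. After either update one may lower $z$ to any sharper valid bound, as EH do, since this only decreases $D$. In place of (1) we have
$$U-tD-\delta\le h(x)\le U .$$

Suppose that $HD<\delta(H+D)$. At $t=1-\delta/H$ we have $tD<U=\delta$. A slightly larger $t$ gives $tD<U<\delta$, which certifies a $\delta$-root. A running algorithm therefore has $HD\ge\delta(H+D)$. Together with $H\ge\delta$, this gives
$$H>\delta,\qquad D>\delta,\qquad (H-\delta)(D-\delta)\ge\delta^2,\qquad \sqrt q\ge2\delta. \tag{5}$$

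**Proposition 4.** *If the algorithm is still running after an evaluation, then*
$$\sqrt q\ge4\delta\qquad\text{and}\qquad \sqrt{q'}\le\tfrac13\sqrt q+\tfrac65\delta .$$

*Proof.* The relations (3), (4) and $q^-=q^+$ are purely algebraic, so they still hold. Set
$$\rho=\sqrt{\frac1t+\frac4{1-t}}\ge3,\qquad g=\frac{1-t}{2\sqrt t}.$$
Then $\sqrt{q^+}=gH$ and $\sqrt q=\rho gH$.

If $y\le0$, then $q'\le q^-$ as before. Hence $2\delta\le\sqrt{q'}\le\sqrt q/3$, and both claims follow.

If $y\ge\delta$, trimming ensures that $p'\ge p$. The argument of Proposition 2, applied to the line through $(x,y)$ and $(b,H+\delta)$, gives
$$y+tD'\le(1-t)(H+\delta). \tag{6}$$
Subtract $(1+t)\delta$ from both sides and apply (5) to the new height $y$ and depth $D'$:
$$U-2t\delta\ge(y-\delta)+t(D'-\delta)\ge2\delta\sqrt t .$$
Thus $gH=U/(2\sqrt t)\ge\delta(1+\sqrt t)$. Since $\rho\ge3$ and $\rho\sqrt t\ge1$, we get $\sqrt q\ge4\delta$.

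For the second claim, (6) and the arithmetic–geometric mean inequality give $\sqrt{q'}\le g(H+\delta)$. Also $\rho^2\ge4g^2+4$, so $5\rho\ge8g+6$ by the Cauchy–Schwarz inequality. Using $H\ge\delta$ and $\rho\ge3$,
$$\sqrt{q'}-\tfrac13\sqrt q\le g\delta-gH\Big(\frac\rho3-1\Big)\le\frac{g(6-\rho)}3\,\delta\le\frac{8g(3-g)}{15}\,\delta\le\frac65\delta. \qquad\blacksquare$$

Theorem 4 of EH has the following form, with a constant $\theta>2.73$ as the base of the logarithm.

**Theorem 5.** *Let $h$ be as in Section 1. Suppose that every interval, including those given at $0$ and $m$, has width at most $\delta$ and contains the true value. Unless it halts on the two initial intervals, the algorithm with trimming returns a $\delta$-root after at most*
$$\left\lceil\log_3\frac{\sqrt{q_0}}{19\delta}\right\rceil+3\le\left\lceil\log_3\frac{cm}{38\delta}\right\rceil+3$$
*further evaluations.*

*Proof.* Let $N$ be the left-hand side, which is at least $1$ by (5). Suppose that the algorithm is still running after $N$ evaluations. Iterating the second claim of Proposition 4, we find that just before the $N$th evaluation
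$$\sqrt q\le\frac{\sqrt{q_0}}{3^{N-1}}+\frac65\delta\Big(1+\frac13+\frac19+\cdots\Big)\le\Big(\frac{19}9+\frac95\Big)\delta<4\delta .$$
This contradicts the first claim. The comparison of the two bounds follows from $2\sqrt{q_0}\le H+D\le cm$. $\blacksquare$

### 5.2 Confidence Intervals

The passage to confidence intervals is the Bonferroni argument of EH. Let $M$ be the larger of $0$ and the right-hand bound in Theorem 5, and allow at most $M$ interior evaluations. Suppose that each interval has width at most $\delta$ and, given the past, covers the true value with probability at least $1-\alpha/(M+2)$. With probability at least $1-\alpha$, all the intervals used cover their values. On that event, Theorem 5 shows that a $\delta$-root is returned.

## 6 CONCLUSION

The base 3 comes from identity (3). The two outcomes of an evaluation share the current potential with weights $1/t$ and $4/(1-t)$, and these always total at least $3^2$. Interval evaluations, trimmed as above, add a bounded term to the recursion for $\sqrt q$ and leave the base unchanged. We make no claim that 3 is the best base attainable by any algorithm.
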